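# RESCALING PRE-VECTOR VARIATIONAL INEQUALITIES: FROM KARAMARDIAN TO BREZIS PSEUDOMONOTONICITY

Claude

*Autonomous unpublished manuscript*

On a separable reflexive Banach space, every hemicontinuous operator which is pseudomonotone in the sense of Karamardian becomes bounded and pseudomonotone in the sense of Brezis after multiplication by a positive function. This follows from a characterisation of the descent directions of bounded Brezis operators. For explicitly quasiconvex, η-pseudomonotone data given near a weakly compact convex set, under semicontinuity assumptions, it yields a kernel-free scalarisation which is solvable for every summable non-negative weight. We also characterise the continuous families of functions on a compact convex set which have the same signs as a continuous convex family.

## 1. INTRODUCTION

In what follows $X\neq\{0\}$ is a separable real Banach space, and $E\subseteq X$ is a nonempty closed convex set whose intersections with closed balls are weakly compact. Thus $E$ may be any weakly compact convex set, or any closed convex set if $X$ is reflexive. Let $\Omega\supseteq E$ be open and convex, let $C$ be a nonempty compact convex subset of a Banach space, and let $I$ be a nonempty finite or countable set. Given $H_i:\Omega\times C\to X^*$ and $\eta_i:\Omega\times E\to X$, put
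$$\phi_i(x,y,u)=\langle H_i(x,y),\eta_i(u,x)\rangle\qquad(i\in I).$$
For maps $G:E\to2^E$ and $V:E\to2^C$, and functions $f_i:\Omega\to\mathbb R$, we study two problems.

**PRE-QVVIP.** Find $x\in G(x)$ and $y\in V(x)$ such that no $u\in G(x)$ has $\phi_i(x,y,u)<0$ for all $i$.

**(P)** Find a weak minimum of $(f_1,\dots,f_n)$ on $E$.

A solution of Pre-QVVIP is a *Pareto solution* if no $u\in G(x)$ makes all the $\phi_i(x,y,u)$ non-positive and one of them negative.

Lin [13] proved existence theorems for such problems under two kinds of hypothesis. His Theorem 2 assumes strong quasiconvexity of each component, while his Theorem 5 assumes quasiconvexity of one weighted sum. The two are separate because quasiconvexity is lost under addition, as is pseudomonotonicity in the sense of Karamardian [10]. For the same reason, later scalarisation theorems impose pseudomonotonicity on the weighted sums themselves [11, 18]. However, the problem depends only on the signs of the $\phi_i$. One may therefore ask whether each component can be rescaled, once and for all, into a class which is closed under addition.

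The operators called pseudomonotone by Brezis [2] form such a class, and it is the standard one in nonlinear partial differential equations. Neither of the two kinds of pseudomonotonicity implies the other. They are compared in [15], and conditions covering both are given in [3, 6]. Operators which are positive multiples of monotone ones are studied in [7]. The closest work known to us is that of Hadjisavvas [5]. He introduced equivalence of Karamardian operators up to positive factors and found equivalent operators that are upper semicontinuous for the norm topology of $X$. Normal operators of quasiconvex functions are treated in a similar spirit in [1]. Continuity of this kind gives no control along weakly convergent sequences, which is what is needed on weakly compact sets.

We answer the question in both of Lin's settings.

- Theorem 1 characterises the fields of descent directions of bounded Brezis operators, by the property which underlies Lin's Minty-type lemmas. Hence a hemicontinuous Karamardian operator on $\Omega$ is, on $E$, a positive multiple of a bounded Brezis operator (Corollary 1).
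- Theorem 2 applies this, for weakly compact $E$, to components satisfying the hypotheses of Lemma 1. It removes the kernels and gives a scalarisation which is solvable for every summable non-negative weight, with Mosco continuous constraints.
- Theorem 3 treats continuous data on a compact $E$. It shows that explicit quasiconvexity can be turned into convexity without changing any sign.

Unlike Lin's monotone results, ours need data on a neighbourhood of $E$ and upper semicontinuity in $u$. Three examples show that the rescaling is necessary, that it cannot in general produce a monotone operator, and that the neighbourhood cannot be dispensed with.

## 2. PRELIMINARIES

Points of $Q=E\times C$ are written $p=(x,y)$, $p_k=(x_k,y_k)$, and so on. By $p_k\to p$ we mean that $x_k\to x$ weakly and $y_k\to y$. Fix $x_0\in E$ and let $Q_R=\{p\in Q:\|x-x_0\|\le R\}$ for $R=1,2,\dots$. Choose unit functionals $e_m^*$ separating the points of $X$, and put
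$$\Delta(p,p')=\sum_m2^{-m}|\langle e_m^*,x-x'\rangle|+\|y-y'\|.$$
Each $Q_R$ is compact for the product of the weak and norm topologies, and $\Delta$ metrises it. Every convergent sequence lies in some $Q_R$. Closed balls of $X^*$ are weak\* compact and weak\* metrisable.

**DEFINITION 1.** A real function $f$ on a convex set is *explicitly quasiconvex* if $f((1-t)a+tb)\le\max\{f(a),f(b)\}$ for $0<t<1$, with strict inequality when $f(a)\ne f(b)$.

Convex functions and the strongly quasiconvex functions of [13] have this property.

**DEFINITION 2.** A map $T:\Omega\to X^*$ is *η-pseudomonotone* if, for $x\in E$ and $u\in\Omega$,
$$\langle T(x),\eta(u,x)\rangle\ge0\quad\text{implies}\quad\langle T(u),\eta(u,x)\rangle\ge0 .$$
It is *pre-v-hemicontinuous* [13] if $t\mapsto\langle T(x+t(u-x)),\eta(u,x)\rangle$ is always continuous at $0^+$.

Every η-monotone map of [13] is η-pseudomonotone. For $\eta(u,x)=u-x$ we say *Karamardian pseudomonotone* and *hemicontinuous*.

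**DEFINITION 3.** A map $A:Q\to2^{X^*}$ is a *Brezis map* if its values are nonempty, convex and weak\* compact, it is bounded on bounded sets, and it satisfies:

**(B)** If $p_k\to p$, $a_k\in A(p_k)$, $a_k\to a$ weak\* and $\langle a_k,x_k-x\rangle\to\delta$, then $\delta\ge0$, and $\delta=0$ implies $a\in A(p)$.

For a single-valued $S:E\to X^*$ which is bounded on bounded sets, passing to subsequences shows that (B) is equivalent to the usual condition of Brezis. That condition says that if $x_k\to x$ weakly and $\limsup\langle S(x_k),x_k-x\rangle\le0$, then
$$\liminf\langle S(x_k),x_k-u\rangle\ge\langle S(x),x-u\rangle\quad\text{for all }u\in X.$$

**DEFINITION 4.** A *cone field* assigns to each $p\in Q$ an open convex cone $K(p)\subseteq X\setminus\{0\}$, possibly empty. It is *persistent* if, whenever $p_k\to p$ and $d\in K(p)$, there is $t_0>0$ such that for each $t\in(0,t_0)$,
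$$x+td-x_k\in K(p_k)\quad\text{for all large }k.$$

**DEFINITION 5.** A map $G:E\to2^E$ is *Mosco continuous* if its graph is weakly sequentially closed, and $\operatorname{dist}(u,G(x_k))\to0$ whenever $x_k\to x$ weakly and $u\in G(x)$.

We use three classical results.

- *Kakutani–Fan theorem* [4]. A set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space, with closed graph and nonempty convex values, has a fixed point.
- *Minimax theorem* [17]. Let $B\subseteq X^*$ be convex and weak\* compact, and let $U\subseteq X$ be nonempty and convex. If each $d\in U$ has $\langle a,d\rangle\ge0$ for some $a\in B$, then one $a\in B$ serves for all $d\in U$.
- *Michael's theorem* [16]. A lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection through any given point of its graph.

## 3. MAIN RESULTS

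The first lemma extracts what we need from the linearisation argument of [13, Lemma 2].

**LEMMA 1.** *Let $H:\Omega\times C\to X^*$ and $\eta:\Omega\times E\to X$, with $\eta(x,x)=0$ on $E$. Assume that*

(a) *$u\mapsto\langle H(v,y),\eta(u,x)\rangle$ is norm upper semicontinuous and explicitly quasiconvex on $\Omega$, for all $v\in\Omega$ and $(x,y)\in Q$;*

(b) *$H(\cdot,y)$ is η-pseudomonotone and pre-v-hemicontinuous, for all $y\in C$;*

(c) *$(x,y)\mapsto\langle H(u,y),\eta(u,x)\rangle$ is sequentially upper semicontinuous on $Q$, for all $u\in\Omega$.*

*Put $P(p)=\{u\in\Omega:\langle H(x,y),\eta(u,x)\rangle<0\}$. Then*
$$K(p)=\{d\in X:x+td\in P(p)\text{ for some }t>0\}$$
*is a persistent cone field. Moreover, if $d\in K(p)$, then $x+td\in P(p)$ for all small $t>0$.*

PROOF: By (a), the set $P(p)$ is open and convex, omits $x$, and contains $(x,u]$ whenever it contains $u$. This proves everything except persistence.

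Let $p_k\to p$, $u\in P(p)$ and $u_t=x+t(u-x)$. Hemicontinuity gives $\langle H(u_t,y),\eta(u,x)\rangle<0$ for all small $t>0$. For such $t$, the function $\langle H(u_t,y),\eta(\cdot,x)\rangle$ vanishes at $x$ and is negative at $u$, so it is negative at $u_t$. By (c),
$$\langle H(u_t,y_k),\eta(u_t,x_k)\rangle<0\quad\text{for large }k.$$
Pseudomonotonicity now gives $u_t\in P(p_k)$, so that $u_t-x_k\in K(p_k)$. ∎

**LEMMA 2.** *Let $A$ be a Brezis map, let $p\in Q_R$, and suppose that $\langle a,d\rangle<0$ for all $a\in A(p)$. Then for every sufficiently small $t>0$ there are $\gamma>0$ and a neighbourhood $U$ of $p$ in $Q_R$ such that*
$$\langle a,x+td-x'\rangle\le-\gamma\quad\text{for all }p'\in U,\ a\in A(p').$$

PROOF: The triples $(p',a,\langle a,x'-x\rangle)$ with $p'\in Q_R$ and $a\in A(p')$ have compact metrisable closure. Let $L$ be the compact set of pairs $(a,\delta)$ for which $(p,a,\delta)$ lies in this closure.

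By (B), $\delta\ge0$ on $L$, and $\delta>0$ on the compact part of $L$ where $\langle a,d\rangle\ge0$. Hence, for small $t>0$, the function $t\langle a,d\rangle-\delta$ is negative on $L$, and so it is less than $-\gamma$ there for some $\gamma>0$. Since
$$\langle a,x+td-x'\rangle=t\langle a,d\rangle-\langle a,x'-x\rangle,$$
failure of the conclusion on every neighbourhood would produce a point of $L$ with $t\langle a,d\rangle-\delta\ge-\gamma$. ∎

**THEOREM 1.** *A cone field $K$ on $Q$ is persistent if and only if there is a Brezis map $A$ with*
$$K(p)=\{d\in X:\langle a,d\rangle<0\text{ for all }a\in A(p)\}\qquad(p\in Q).\tag{1}$$
*One can choose $A$ so that $A(p)=\{0\}$ when $K(p)$ is empty, and $A(p)$ is a singleton when $K(p)$ is a half-space.*

PROOF: If $A$ exists, then $K$ is persistent by Lemma 2. Conversely, let $K$ be persistent and put $W=\{p:K(p)\ne\emptyset\}$. If $p_k\to p\in W$, then $p_k\in W$ for large $k$, and we discard the other terms.

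Let $(v_m)$ be dense in the unit ball of $X$, and set
$$q(a,x)=|\langle a,x\rangle|+\sum_m2^{-m}|\langle a,v_m\rangle| .$$
For $p\in W$ define
$$N(p)=\{a\in X^*:\langle a,d\rangle\le0\text{ for all }d\in K(p)\},\qquad A_0(p)=\{a\in N(p):q(a,x)=1\}.$$
The set $A_0(p)$ is nonempty by the separation theorem. If $p_k\to p\in W$, $a_k\in N(p_k)$ and $d\in K(p)$, then persistence gives, for each small $t>0$,
$$t\langle a_k,d\rangle\le\langle a_k,x_k-x\rangle\quad\text{for all large }k.\tag{2}$$

*Step 1. If $p_k\to p\in W$ and $a_k\in A_0(p_k)$, then $(a_k)$ is bounded.*

We adapt the Baire category proof of the local boundedness of monotone operators. By (2), the closed sets
$$\{d\in X:\langle a_k,d\rangle\le j(1+|\langle a_k,x_k-x\rangle|)\text{ for all }k\},\qquad j=1,2,\dots,$$
cover the nonempty open set $K(p)$. So one of them contains a ball, with centre $d_0$ and radius $r>0$. As $|\langle a_k,x_k\rangle|\le1$, we obtain
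$$r\|a_k\|\le j(2+|\langle a_k,x\rangle|)+|\langle a_k,d_0\rangle|.\tag{3}$$
Suppose that $\|a_k\|\to\infty$ along a subsequence. Since $|\langle a_k,v_m\rangle|\le2^m$, the unit functionals $a_k/\|a_k\|$ tend weak\* to $0$ along it. Dividing (3) by $\|a_k\|$ then gives $r\le0$, which is false.

*Step 2. The map $A_0$ satisfies* (B) *at each $p\in W$.*

Take $p_k,a_k,a,\delta$ as in (B). By (2), $t\langle a,d\rangle\le\delta$ for each $d\in K(p)$ and all small $t>0$. Thus $\delta\ge0$. If $\delta=0$, then $a\in N(p)$ and $\langle a_k,x_k\rangle\to\langle a,x\rangle$. Dominated convergence gives $q(a,x)=\lim q(a_k,x_k)=1$, so $a\in A_0(p)$.

Applied to constant sequences $p_k=p$, Steps 1 and 2 show that $A_0(p)$ is weak\* compact. Let $A_1(p)\subseteq N(p)$ be its weak\* closed convex hull.

*Step 3. The map $A_1$ satisfies* (1) *and* (B) *at each $p\in W$.*

Let $d\in K(p)$. As $K(p)$ is open, $\langle a,d\rangle<0$ on the compact set $A_0(p)$, and hence on $A_1(p)$. If $d\notin K(p)$, separation gives $a\in A_0(p)$ with $\langle a,d\rangle\ge0$. This proves (1).

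Now take $p_k,a_k,a,\delta$ as in (B), with $a_k\in A_1(p_k)$. Again $\delta\ge0$ by (2). Suppose that $\delta=0$ and $a\notin A_1(p)$. Choose $d\in X$ and $\beta\in\mathbb R$ with
$$\langle b,d\rangle<\beta<\langle a,d\rangle\quad\text{for all }b\in A_1(p).$$
Let $L$ be the set of all subsequential limits $(b,\delta')$ of pairs $(b_k,\langle b_k,x_k-x\rangle)$ with $b_k\in A_0(p_k)$. It is compact by Step 1. By Step 2, $\delta'\ge0$ on $L$, and $\delta'>0$ wherever $\langle b,d\rangle\ge\beta$. So there is $j>0$ with $\langle b,d\rangle-j\delta'<\beta$ on $L$. Consequently, for large $k$,
$$\langle b,d-j(x_k-x)\rangle\le\beta\quad\text{for all }b\in A_0(p_k).$$
This inequality extends to $A_1(p_k)$ and so holds for $b=a_k$. In the limit $\langle a,d\rangle\le\beta$, a contradiction.

*Step 4. Damping near the complement of $W$.*

Put $\sigma(p)=(1+\sup\{\|a\|:a\in A_0(p)\})^{-1}$ on $W$, and $\sigma=0$ elsewhere. By Step 1, $\liminf\sigma(p_k)>0$ whenever $p_k\to p\in W$. Define on $Q$
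$$\rho_R(p)=\inf\{\sigma(p')+\Delta(p,p'):p'\in Q_R\}.$$
This function is $\Delta$-Lipschitz, and $0\le\rho_R\le\sigma\le1$ on $Q_R$. It is positive on all of $W$. Indeed, if $\rho_R(p)=0$, compactness of $Q_R$ gives $p_k\to p$ with $\sigma(p_k)\to0$, so $p\notin W$.

The sets
$$F_R=\bigcup_{r=1}^{R}\{p\in Q_r:\rho_r(p)\ge1/R\}$$
form an increasing sequence of compact subsets of $W$. Choose $c_R>0$ with $c_R\rho_R^2\ge1$ on $F_R$, and put
$$\rho=\inf_R\min\{1,c_R\rho_R^2\}.$$
If $p_k\to p\in W$, then $p$ and a tail of $(p_k)$ lie in a single $F_{R_0}$. On that set all terms of the infimum with $R\ge R_0$ equal $1$. Therefore $\rho(p_k)\to\rho(p)>0$.

Finally, set $A(p)=\rho(p)A_1(p)$ on $W$, and $A(p)=\{0\}$ elsewhere. Then (1) holds everywhere, and (B) holds at points of $W$. Also
$$\|a\|\le c_R\rho_R(p)\le c_R\qquad(p\in Q_R,\ a\in A(p)),\tag{4}$$
because on $W$ we have $\|a\|\le c_R\rho_R(p)^2/\sigma(p)$. Thus $A$ is bounded on bounded sets.

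If $p_k\to p\notin W$, choose $R$ with all these points in $Q_R$. Then $\rho_R(p_k)\to\rho_R(p)=0$. By (4), any $a_k\in A(p_k)$ tend to $0$ in norm, which proves (B) at $p$. When $K(p)$ is a half-space, $N(p)$ is a ray, and so $A(p)$ is a singleton. ∎

**COROLLARY 1.** *Let $T:\Omega\to X^*$ be hemicontinuous and Karamardian pseudomonotone. Then there is $g:E\to(0,\infty)$ such that $gT$ is bounded on bounded subsets of $E$ and pseudomonotone on $E$ in the sense of Brezis. If $T$ is norm continuous, so is $gT$. In particular, this applies with $E=\Omega=X$ in every separable reflexive space.*

PROOF: Let $C$ be a point and $\eta(u,x)=u-x$. By Lemma 1, the field $K(x)=\{d:\langle T(x),d\rangle<0\}$ is persistent. The map constructed in Theorem 1 is $gT$, where $g(x)=\rho(x)/q(T(x),x)$ if $T(x)\ne0$, and $g(x)=1$ otherwise. Norm continuity follows from this formula where $T\ne0$, and from (4) at the zeros of $T$. ∎

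REMARK. Separability cannot be omitted from Theorem 1. In $\ell^2(\Gamma)$ with $\Gamma$ uncountable, let $T(0)=0$ and let $T$ be a non-zero constant elsewhere. Its field is persistent. But any positive $g$ is bounded away from zero on some sequence of distinct unit basis vectors, so $gT$ is not a Brezis map. This $T$ is not Karamardian pseudomonotone, and we do not know whether Corollary 1 holds without separability.

The next lemma is the familiar additivity of the Brezis class, in countable form.

**LEMMA 3.** *Let $A_i$ $(i\in I)$ be Brezis maps with values in the unit ball, and let $\lambda_i\ge0$ be summable. Then $\sum\lambda_iA_i$ is a Brezis map.*

PROOF: The sum is bounded, and its values are continuous affine images of the compact convex sets $\prod_iA_i(p)$. Take $p_k,a_k,a,\delta$ as in (B), and write $a_k=\sum\lambda_ia_{ik}$ with $a_{ik}\in A_i(p_k)$. Along a diagonal subsequence, $a_{ik}\to b_i$ weak\* and $\langle a_{ik},x_k-x\rangle\to\delta_i\ge0$ for every $i$. Then $a=\sum\lambda_ib_i$ and $\delta=\sum\lambda_i\delta_i\ge0$. If $\delta=0$, then $b_i\in A_i(p)$ whenever $\lambda_i>0$. ∎

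For a single-valued operator without the map $V$, a result of the following kind is due to Kanzow and Steck [9]. We prove the form needed here.

**LEMMA 4.** *Let $E$ be weakly compact and let $A$ be a Brezis map. Let $G$ be Mosco continuous and $V$ upper semicontinuous for the weak topology of $E$, both with nonempty closed convex values. Then there are $x\in G(x)$, $y\in V(x)$ and $a\in A(x,y)$ with $\langle a,u-x\rangle\ge0$ for all $u\in G(x)$.*

PROOF: Suppose not. The set $F=\{p\in Q:x\in G(x),\ y\in V(x)\}$ is compact. For $p\in F$, the minimax theorem gives $u\in G(x)$ with $\langle a,u-x\rangle<0$ for all $a\in A(p)$.

Apply Lemma 2 with $d=u-x$ and a small $t<1$. Since $A$ is bounded, there are a closed ball $B$ about $x+td\in G(x)$ and an open neighbourhood $U$ of $p$ such that
$$\langle a,w-x'\rangle<0\qquad(p'\in U,\ a\in A(p'),\ w\in B).\tag{5}$$
By Mosco continuity we may shrink $U$ so that $G(x')\cap B\ne\emptyset$ for $p'\in U$.

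Cover $F$ by finitely many such sets $U_1,\dots,U_m$, with balls $B_1,\dots,B_m$. Let $\alpha_0,\dots,\alpha_m$ be a partition of unity on $Q$ subordinate to $Q\setminus F,U_1,\dots,U_m$. Put
$$\Phi(p)=\alpha_0(p)G(x)+\sum_{j\ge1,\ \alpha_j(p)>0}\alpha_j(p)\,(G(x)\cap B_j)\subseteq G(x).$$
The values of $\Phi$ are nonempty and convex. Its graph is closed, as one sees by taking weak limits of the summands in $E$.

The Kakutani–Fan theorem gives $p=(x,y)$ with $x\in\Phi(p)$ and $y\in V(x)$. Then $p\in F$, so $\alpha_0(p)=0$ and $x=\sum\alpha_j(p)w_j$ with $w_j\in B_j$. For any $a\in A(p)$, (5) yields $0=\sum\alpha_j(p)\langle a,w_j-x\rangle<0$, which is absurd. ∎

**THEOREM 2.** *Let $E$ be weakly compact, and let each pair $(H_i,\eta_i)$ satisfy the hypotheses of Lemma 1. Then there are Brezis maps $A_i$ with values in the unit ball, each constructed from $(H_i,\eta_i)$ alone, with the following properties. For any $G,V$ as in Lemma 4 and any non-zero summable family $\lambda_i\ge0$, consider the problem*

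$(S_\lambda)$ *find $x\in G(x)$, $y\in V(x)$ and $a_i\in A_i(x,y)$ with $\sum_i\lambda_i\langle a_i,u-x\rangle\ge0$ for all $u\in G(x)$.*

*Then:*

(i) *$(S_\lambda)$ has a solution.*

(ii) *Every solution of $(S_\lambda)$ solves Pre-QVVIP, and is a Pareto solution if all $\lambda_i>0$.*

(iii) *If $I$ is finite, every solution of Pre-QVVIP solves some $(S_\lambda)$.*

(iv) *If $\eta_i(u,x)=u-x$, then $A_i=g_iH_i$ for a positive function $g_i$.*

PROOF: Let $P_i,K_i$ be given by Lemma 1. Let $A_i$ be given by Theorem 1, multiplied by a positive constant so that it is bounded by $1$. Then (iv) holds as in Corollary 1, and (i) follows from Lemmas 3 and 4.

For (ii), let $a_i\in A_i(p)$ and $u\in E$. If $\phi_i(p,u)<0$, then $u-x\in K_i(p)$, so $\langle a_i,u-x\rangle<0$. Suppose only that $\phi_i(p,u)\le0$. If $P_i(p)$ is empty, then $a_i=0$. Otherwise take $w\in P_i(p)$. By explicit quasiconvexity, $(1-s)u+sw\in P_i(p)$ for $0<s\le1$, and we let $s\to0$. In both cases $\langle a_i,u-x\rangle\le0$. Summing with the weights $\lambda_i$ proves both parts of (ii).

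For (iii), let $p$ solve Pre-QVVIP. No $u\in G(x)$ has $u-x\in\bigcap_iK_i(p)$, since otherwise $x+t(u-x)$ would lie in $G(x)\cap\bigcap_iP_i(p)$ for small $t>0$. By (1), the minimax theorem applies to $G(x)-x$ and the weak\* compact convex hull of $\bigcup_iA_i(p)$. It gives the required $\sum\lambda_ia_i$. ∎

**COROLLARY 2.** *Let $E$ be weakly compact, and let $T_i:\Omega\to X^*$ $(i\in I)$ be hemicontinuous and Karamardian pseudomonotone. Then there are $x\in E$ and strictly positive numbers $\mu_i$ with $\sum\mu_i\|T_i(x)\|<\infty$ and*
$$\sum_i\mu_i\langle T_i(x),u-x\rangle\ge0\quad\text{for all }u\in E.$$

PROOF: Apply Theorem 2 with $G\equiv E$, $C$ a point and all $\lambda_i>0$, and put $\mu_i=\lambda_ig_i(x)$. ∎

We turn to the continuous setting of [13, Theorems 3 and 5]. Here the data need only be given on $E$.

**LEMMA 5.** *Let $E$ be norm compact, and let $S^-,S^+\subseteq E$ be closed, with $S^-$ convex. Suppose that $(1-t)a+tb\notin S^+$ whenever $a\in E\setminus S^+$, $b\in S^-$ and $0\le t<1$. Let $h$ be continuous and convex on $E$, with $h\le0$ on $S^-$ and $h\ge-\varepsilon$ on $S^+$, where $\varepsilon>0$. Then there is a continuous convex $\tilde h$ with*
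$$h\le\tilde h\le h+2\varepsilon,\qquad\tilde h\le0\text{ on }S^-,\qquad\tilde h\ge0\text{ on }S^+.$$

PROOF: Take $M>\max|h|+\varepsilon$. Let $\Gamma$ be the convex hull of the two compact convex sets
$$\{(u,s):u\in E,\ h(u)+\varepsilon\le s\le M\}\quad\text{and}\quad S^-\times[0,M].$$
As $\Gamma$ is compact, $\kappa(u)=\min\{s:(u,s)\in\Gamma\}$ is convex and lower semicontinuous on $E$. Clearly $\kappa\le h+\varepsilon$, and $\kappa\le0$ on $S^-$.

If $\kappa(u)<0$, then the first set contributes to $(u,\kappa(u))$, with positive weight, a point $(a,s)$ with $s<0$. Then $h(a)<-\varepsilon$, so $a\notin S^+$, and hence $u\notin S^+$. Thus $\kappa\ge0$ on $S^+$.

The function $\kappa$ is the supremum of its continuous affine minorants. By compactness of $S^+$, the maximum $h_1$ of $h$ and finitely many of these satisfies $h_1\ge-\varepsilon/2$ on $S^+$. Moreover $h\le h_1\le h+\varepsilon$, and $h_1\le0$ on $S^-$. Repeat the construction with $(h_1,\varepsilon/2)$, and so on. The resulting functions converge uniformly to the required $\tilde h$. ∎

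**THEOREM 3.** *Let $E$ be norm compact, let $\Lambda$ be a separable metric space, and let $\phi:\Lambda\times E\to\mathbb R$ be continuous. The following are equivalent.*

(a) *For each $z\in\Lambda$, the set $\{u:\phi(z,u)\le0\}$ is convex, and $\phi(z,(1-t)a+tb)<0$ whenever $\phi(z,a)<0$, $\phi(z,b)\le0$ and $0\le t<1$.*

(b) *There is a continuous $\psi:\Lambda\times E\to\mathbb R$, convex in its second variable, with $\operatorname{sign}\psi=\operatorname{sign}\phi$.*

*In particular,* (b) *holds if every $\phi(z,\cdot)$ is explicitly quasiconvex.*

PROOF: That (b) implies (a) is immediate. Assume (a), and put
$$S^-(z)=\{u:\phi(z,u)\le0\},\qquad S^+(z)=\{u:\phi(z,u)\ge0\}.$$
Let $\Psi(z)$ consist of the continuous convex functions on $E$ which are non-positive on $S^-(z)$ and non-negative on $S^+(z)$. It is a closed convex cone in the Banach space of continuous functions on $E$.

The map $\Psi$ is lower semicontinuous. Indeed, let $h\in\Psi(z_0)$ and $\varepsilon>0$. For $z$ near $z_0$, compactness gives $h\le\varepsilon$ on $S^-(z)$ and $h\ge-\varepsilon$ on $S^+(z)$. Lemma 5, applied to $h-\varepsilon$ with $2\varepsilon$ in place of $\varepsilon$, gives an element of $\Psi(z)$ within $3\varepsilon$ of $h$.

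Next we show that if $\phi(z,a)\ne0$, then some $h\in\Psi(z)$ has $h(a)\ne0$. If $\phi(z,a)>0$, take the distance to $S^-(z)$, or the constant $1$ if that set is empty. If $\phi(z,a)<0$, consider the gauge
$$\pi(u)=\inf\{t>0:a+(u-a)/t\in S^-(z)\}\in[0,\infty].$$
It is convex and lower semicontinuous, with $\pi(a)=0$ and $\pi\le1$ on $S^-(z)$. By (a), $\pi\ge1$ on $S^+(z)$. So the maximum $h_0$ of $-1$ and finitely many continuous affine minorants of $\pi-1$ satisfies
$$h_0(a)=-1,\qquad h_0\le0\text{ on }S^-(z),\qquad h_0\ge-\tfrac14\text{ on }S^+(z).$$
Lemma 5 now gives $h\in\Psi(z)$ with $h(a)\le-\tfrac12$.

By Michael's theorem, the open sets $\{(z,u):s(z)(u)\ne0\}$, with $s$ a continuous selection of $\Psi$, cover $\{\phi\ne0\}$. Countably many selections $s_m$ suffice. The function
$$\psi(z,u)=\sum_m2^{-m}\frac{s_m(z)(u)}{1+\|s_m(z)\|}$$
is continuous, is convex in $u$, and has the sign of $\phi$. ∎

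REMARK. Take $\Lambda=E\times C$. Finitely many continuous, explicitly quasiconvex components $\phi_i$ can then be replaced, without changing Pre-QVVIP, by components all of whose non-negative combinations are convex in $u$. Lin's assumption on one weighted sum thus comes to hold for every weighted sum.

In contrast, a quasiconvex function need not become convex under any increasing transformation [8]. Theorem 3 preserves only one level for each value of the parameter. It is related in this respect to Luenberger's benefit function [14], and to Komiya's converse of the maximum theorem [12], which prescribes the set of optimisers.

As an application to (P), we obtain a substitute for the subdifferential which needs neither derivatives nor an invexity kernel.

**COROLLARY 3.** *Let $E$ be weakly compact, and let $f_1,\dots,f_n$ be continuous and explicitly quasiconvex on $\Omega$. Then there are Brezis maps $A_i$ on $E$ such that $x\in E$ solves* (P) *if and only if some convex combination $a$ of elements of $A_1(x),\dots,A_n(x)$ has $\langle a,u-x\rangle\ge0$ for all $u\in E$. Every choice of convex weights occurs at some solution.*

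PROOF: Choose $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$. Put $H_i\equiv e^*$ and $\eta_i(u,x)=(f_i(u)-f_i(x))e$. Each $f_i$ is weakly lower semicontinuous on $E$, so the hypotheses of Lemma 1 hold. Apply Theorem 2 with $G\equiv E$ and $C$ a point. ∎

**EXAMPLE 1** (rescaling is necessary). In $\ell^2$ let $E=\{x:x_k\ge0,\ \sum x_k\le1\}$, $b=(4^{-k})$ and $c=(2^{-k})$. The operators
$$T_1(x)=b-c,\qquad T_2(x)=(\tfrac12+\|x\|)(b+c)$$
are Lipschitz and Karamardian pseudomonotone on $\ell^2$. Their sum at $x$ is a positive multiple of $b-tc$, where $t$ has the sign of $\tfrac12-\|x\|$.

If $t\le0$, the only minimiser of $b-tc$ on $E$ is $0$. If $t>0$, the least coordinate of $b-tc$ is negative and occurs at most twice, so every minimiser has norm at least $1/\sqrt2$. In neither case is $x$ a minimiser. Hence the variational inequality for $T_1+T_2$ on $E$ has no solution.

**EXAMPLE 2** (monotonicity cannot be reached). Let $t_k=-1/k$, and let $h:\mathbb R\to\mathbb R$ be $\tfrac12$-Lipschitz with slope $(-1)^k/2$ on $[t_k,t_{k+1}]$. Each point of $\Omega=\mathbb R\times(-1,1)$ is uniquely of the form $w(t,s)=(t+sh(t),s)$. Put $T(w(t,s))=(1,-h(t))$. Then $T$ is continuous, and
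$$\langle T(w(t,s)),w(t',s')-w(t,s)\rangle=t'-t+s'(h(t')-h(t)).$$
This has the sign of $t'-t$, so $T$ is Karamardian pseudomonotone.

Suppose that $gT$ is monotone with $g>0$, and put $w_k=w(t_k,(-1)^{k+1}/2)$. Comparing $w_k$ with $w_{k+1}$ gives $g(w_{k+1})\ge\frac53g(w_k)$. Comparing $w_k$ with $w(1,0)$ gives $g(w_k)\le\frac54g(w(1,0))$. These are incompatible for large $k$.

**EXAMPLE 3** (the neighbourhood is needed). Let $E=\{(r,s):r^2\le s\le1\}$ and $f(r,s)=r+r^6/s^4$, with $f(0)=0$. Since $|r|^3/s^2$ is convex and non-negative, $f$ is convex. The map $T=\nabla f$, with $T(0)=(1,0)$, is monotone and hemicontinuous on $E$.

At $x_k=(1/k,1/k^2)$ we have $T(x_k)=(1+6k^3,-4k^4)$. If $gT$ is bounded with $g>0$, a subsequence of $g(x_k)T(x_k)$ tends to some $(0,-c)$. The condition of Brezis at $0$, even when tested only at points $(r,s)\in E$, would give $cs\ge-g(0)r$. This fails at $(-t,t^2)$ for small $t>0$.

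## REFERENCES

[1] D. Aussel and N. Hadjisavvas, 'Adjusted sublevel sets, normal operator, and quasi-convex programming', *SIAM J. Optim.* **16** (2005), 358–367.

[2] H. Brezis, 'Équations et inéquations non linéaires dans les espaces vectoriels en dualité', *Ann. Inst. Fourier* **18** (1968), 115–175.

[3] H. Brezis, L. Nirenberg and G. Stampacchia, 'A remark on Ky Fan's minimax principle', *Boll. Un. Mat. Ital.* (4) **6** (1972), 293–300.

[4] K. Fan, 'Fixed-point and minimax theorems in locally convex topological linear spaces', *Proc. Nat. Acad. Sci. U.S.A.* **38** (1952), 121–126.

[5] N. Hadjisavvas, 'Continuity and maximality properties of pseudomonotone operators', *J. Convex Anal.* **10** (2003), 465–475.

[6] D. Inoan and J. Kolumbán, 'On pseudomonotone set-valued mappings', *Nonlinear Anal.* **68** (2008), 47–53.

[7] R. John, 'The concave nontransitive consumer', *J. Global Optim.* **20** (2001), 297–308.

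[8] Y. Kannai, 'Concavifiability and constructions of concave utility functions', *J. Math. Econom.* **4** (1977), 1–56.

[9] C. Kanzow and D. Steck, 'Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods', *SIAM J. Optim.* **29** (2019), 3174–3200.

[10] S. Karamardian, 'Complementarity problems over cones with monotone and pseudomonotone maps', *J. Optim. Theory Appl.* **18** (1976), 445–454.

[11] B.T. Kien, N.-C. Wong and J.-C. Yao, 'Generalized vector variational inequalities with star-pseudomonotone and discontinuous operators', *Nonlinear Anal.* **68** (2008), 2859–2871.

[12] H. Komiya, 'Inverse of the Berge maximum theorem', *Econom. Theory* **9** (1997), 371–375.

[13] L.-J. Lin, 'Pre-vector variational inequalities', *Bull. Austral. Math. Soc.* **53** (1996), 63–70.

[14] D.G. Luenberger, 'Benefit functions and duality', *J. Math. Econom.* **21** (1992), 461–481.

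[15] A. Maugeri and F. Raciti, 'On existence theorems for monotone and nonmonotone variational inequalities', *J. Convex Anal.* **16** (2009), 899–911.

[16] E. Michael, 'Continuous selections. I', *Ann. of Math.* **63** (1956), 361–382.

[17] M. Sion, 'On general minimax theorems', *Pacific J. Math.* **8** (1958), 171–176.

[18] R.-Y. Zhong, Y.-L. Wang and J.-H. Fan, 'Connectedness of solution sets for weak vector variational inequalities on unbounded closed convex sets', *Abstr. Appl. Anal.* (2013), Article 431717.
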